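\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{fullpage}

\begin{document}

\title{A Tight $\log\log n$ Bound for Bidirectional Scheduling in Fading Metrics Using a Tilted Mean Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the scheduling of $n$ bidirectional links under SINR constraints in a metric space of doubling dimension $m$, with path loss exponent $\alpha>m$ and with powers large enough relative to the noise. The mean power assignment is known to give schedules within a factor $O(\log n)$ of the optimum with unrestricted power control. We reduce this factor to $O(\log\log n)$ when $\alpha>2m$. For every $\alpha>m$ we obtain $O(\log\log n)$ with a \emph{tilted} mean power, which depends only on the length of the link and on $n$. The schedules are found by a greedy algorithm. A matching lower bound holds, already on the line, for all assignments that give equal powers to links of equal length. In $\mathbb{R}^m$ with $m<\alpha\le 2m$ the dependence on $n$ is necessary: every fixed function of the length loses a factor $\Omega(\log n)$.
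\end{abstract}

\section{Introduction}

Transmissions that share a wireless channel disturb each other, so a set of requests usually has to be spread over several time slots. How many slots are needed depends on the powers of the transmitters. In the \emph{PC-scheduling problem} (scheduling with power control) one chooses both the powers and the slots, and wants as few slots as possible.

We use the SINR model, in which a transmission succeeds if its signal is strong enough compared with the sum of all other signals and the noise. In the \emph{directed} version of the model only one node of each link transmits. Our subject is the \emph{bidirectional} version, where both nodes may transmit and both must be able to receive.

A power assignment is \emph{oblivious} if the power of a link is a function of its length, so that it can be set without knowing where the other links are. The best known example is the \emph{mean power}, proportional to $l^{\alpha/2}$ for a link of length $l$, where $\alpha$ is the path loss exponent. We ask how much longer the schedules become under such assignments. Below, $n$ is the number of links, $\Lambda$ is the ratio of the largest to the smallest length, and $m$ is the doubling dimension of the space. The metric is \emph{fading} if $\alpha>m$.

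\textit{Related Work.}
The bidirectional model was introduced in~\cite{oblivious}, where the mean power was shown to lose at most a polylogarithmic factor. For fading metrics the factor was lowered to $O(\log n)$ by Halld\'orsson~\cite{halldorsson} and Tonoyan~\cite{tonoyan}. In~\cite{hallmit} this bound is extended to all metrics, and is shown to be optimal for oblivious powers in general metrics. That lower bound uses links of equal length and does not apply to fading metrics. For scheduling with the powers fixed to the mean power, $O(\log n)$-approximations are given in~\cite{tonoyan} and~\cite{hallmit}.

In the directed model oblivious powers can lose a factor $\Omega(n)$~\cite{oblivious}, or $\Omega(\log\log\Lambda)$ in terms of $\Lambda$~\cite{halldorsson}. With non-oblivious powers, directed PC-scheduling in fading metrics can be approximated within $O(\log n)$~\cite{kesselheim} and within $O(\log^*\Lambda)$~\cite{graphs}.

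The closest work is that of Halld\'orsson and Tonoyan~\cite{price}. Using the conflict graphs of~\cite{graphs}, they obtain an $O(\log\log\Lambda)$-approximation in fading metrics with the powers $l^{\tau\alpha}$, $m/\alpha<\tau<1$, and they show that other values of $\tau$ fail. Their range contains the mean power exactly when $\alpha>2m$. Their slots remain feasible when links are reversed~\cite{sketches}, and the bound carries over to the bidirectional model. To our knowledge, the best factor known for bidirectional PC-scheduling in fading metrics was therefore $O(\min\{\log n,\log\log\Lambda\})$. Since $\Lambda$ is not bounded in terms of $n$, this is still $O(\log n)$ as a function of the number of links.

\textit{About This Paper.}
We improve the bidirectional $O(\log n)$ bound of~\cite{tonoyan} to
\[
O(\log\log\min\{n,\Lambda\})
\]
in fading metrics (Theorem~\ref{T:main}). For $\alpha>2m$ this is achieved by the mean power itself. For arbitrary $\alpha>m$ it is achieved by the \emph{tilted mean power}, which multiplies the mean power by a factor that is periodic in $\log l$, with period $\Theta(\log n)$. As in~\cite{tonoyan}, the powers are assumed to overcome the noise with a constant margin (Section~\ref{S:noise}).

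We also prove matching lower bounds. Together with the known $O(\log n)$ bound for the mean power, they determine the worst-case loss against optimal power control for bidirectional links in $\mathbb{R}^m$, for every $\alpha>m$:
\begin{center}
\begin{tabular}{l|c|c}
power assignment & $\ m<\alpha\le 2m\ $ & $\ \alpha>2m\ $\\ \hline
the mean power & $\Theta(\log n)$ & $\ \Theta(\log\log n)$\\
the best fixed function of the length & $\Theta(\log n)$ & $\ \Theta(\log\log n)$\\
the best function of the length and of $n$\ \ & $\Theta(\log\log n)$ & $\ \Theta(\log\log n)$
\end{tabular}
\end{center}
The lower bounds concern power assignments and are not hardness results. For $\alpha>2m$ our algorithm is also an $O(\log\log n)$-approximation for scheduling with fixed mean power, in both models. We give no new upper bound for directed PC-scheduling.

The upper bound builds on two earlier ideas. One is the conflict graph of~\cite{graphs,price}, which is our graph with $K=\infty$, together with the way its degrees and its interference are estimated. The other is to neglect affectances below $1/n$ and to group the lengths into even and odd bands of polynomial width~\cite{halldorsson,tonoyan,hallmit}. What we add is a cut-off in the graph at polynomial length ratios, and a power that grows like those of~\cite{price} inside a band but like the mean power across bands. Among the lower bounds, the main one is Theorem~\ref{T:loglog}, where a single instance defeats all functions of the length at once.

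\section{Problem Formulation and Preliminaries}

\subsection{SINR Constraint and Scheduling Problem}

Let $L$ be a set of $n\ge2$ links in a metric space with distance $d$. A link $v$ has endpoints $s_v,r_v$ and length $l_v=d(s_v,r_v)>0$. For two links put
\[
d_{vw}=\min\{d(x,y): x\in\{s_v,r_v\},\ y\in\{s_w,r_w\}\}.
\]
Given powers $P_v>0$, a set $S\subseteq L$ is \emph{feasible} in the bidirectional model if every $v\in S$ satisfies
\begin{equation}\label{E:sinr}
P_v/l_v^\alpha\ \ge\ \beta\Big(N+\sum_{w\in S\setminus\{v\}}P_w/d_{vw}^\alpha\Big).
\end{equation}
Here $\alpha\ge1$ and $\beta\ge1$ are constants, and $N$ is the noise. We take $N=0$ until Section~\ref{S:noise}. In the directed model $d_{vw}$ is replaced in (\ref{E:sinr}) by $d(s_w,r_v)$, so bidirectional feasibility implies directed feasibility. The model is bidirectional unless we say otherwise.

A \emph{schedule} is a partition of $L$ into feasible sets, called \emph{slots}. We write $OPT$ for the least number of slots over all power assignments. Logarithms are binary, and inside $O(\cdot)$ they are understood to be at least $1$.

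\subsection{Fading Metrics}

We assume that there are constants $C\ge1$ and $0<m<\alpha$ such that, for $0<r\le R$, a ball of radius $R$ contains at most $C(R/r)^m$ points at mutual distances at least $r$. The space $\mathbb{R}^m$ has this packing property. Hidden constants may depend on $\alpha,\beta,m$ and $C$. The following estimate is standard.

\begin{lemma}\label{L:sum}
Let the points of a set $X$ be at mutual distances at least $r>0$, and at distance at least $R>0$ from a point $p$. Then, for a constant $C_1$,
\[
\sum_{x\in X}d(p,x)^{-\alpha}\le C_1R^{-\alpha}\max\{1,R/r\}^m .
\]
\end{lemma}
\begin{proof}
For $i\ge0$, at most $C2^{(i+1)m}\max\{1,R/r\}^m$ points of $X$ have $2^iR\le d(p,x)<2^{i+1}R$. Each contributes at most $2^{-i\alpha}R^{-\alpha}$. Summing over $i$ gives the claim with $C_1=C2^m/(1-2^{m-\alpha})$.\qed
\end{proof}

\subsection{Affectance and Independent Sets}

Any power assignment can be written as $P_v=g_vl_v^{\alpha/2}$. The mean power is the case of constant $g_v$. Put
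\[
M_{vw}=\big(\sqrt{l_vl_w}/d_{vw}\big)^\alpha\quad (v\ne w),\qquad M_{vv}=0.
\]
The \emph{affectance} of $v$ by a link $w\neq v$, and by a set $S$, is
\begin{equation}\label{E:aff}
a_w(v)=\frac{P_w/d_{vw}^\alpha}{P_v/l_v^\alpha}=\frac{g_w}{g_v}M_{vw},\qquad a_S(v)=\sum_{w\in S\setminus\{v\}}a_w(v).
\end{equation}
Thus $S$ is feasible if and only if $a_S(v)\le1/\beta$ for all $v\in S$. We call $S$ \emph{strongly feasible} if $a_S(v)\le 1/(2\beta)$ for all $v\in S$.

A set is \emph{independent} if $d_{vw}\ge\sqrt{l_vl_w}$ for any two distinct links in it.

\begin{lemma}[\cite{halldorsson,tonoyan}]\label{L:indep}
A set that is feasible with some power assignment is independent.
\end{lemma}
\begin{proof}
By (\ref{E:aff}), $M_{vw}^2=a_w(v)a_v(w)\le1$.\qed
\end{proof}

\subsection{The Tilted Mean Power and Separated Sets}

Let $K>1$. Write each length as $l_v=\mu_vK^{b_v}$, where $b_v$ is an integer and $1\le\mu_v<K$. We call $b_v$ the \emph{band} of $v$. The \emph{tilted mean power} with tilt $\theta\ge0$ is
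\begin{equation}\label{E:power}
P_v=c\,l_v^{\alpha/2}\mu_v^{\theta},
\end{equation}
where $c>0$ is common to all links. For $\theta=0$ this is the mean power, whatever $K$ is.

Along with $\theta$ we fix a constant $\delta$ such that
\begin{equation}\label{E:adm}
0<\delta<1/2,\qquad \theta<\delta\alpha,\qquad \theta+\delta(\alpha-m)>m/2 .
\end{equation}
Two choices will be used:
\begin{itemize}
\item[(A)] $\theta=m/2$ and $\delta=(\alpha+m)/(4\alpha)$, which satisfy (\ref{E:adm}) for every $\alpha>m$;
\item[(B)] $\theta=0$ and $m/(2(\alpha-m))<\delta<1/2$, which is possible when $\alpha>2m$.
\end{itemize}

Let $q\ge1$ and $x_{vw}=\max\{l_v/l_w,l_w/l_v\}$. Two distinct links \emph{conflict} if
\begin{equation}\label{E:conflict}
d_{vw}\le q\sqrt{l_vl_w}\,\min\{x_{vw},K\}^{\delta}.
\end{equation}
A set without conflicts is \emph{$(q,K)$-separated}.

\section{Scheduling Separated Sets}

We first show that a separated set fits into two slots, one for the even bands and one for the odd bands.

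\begin{theorem}\label{T:feasible}
Let $\theta\ge0$ and $\delta$ satisfy (\ref{E:adm}). There is a constant $q\ge1$ such that the following holds for every $K>1$. If $S$ is a $(q,K)$-separated set in a fading metric, all its bands have the same parity, and $|S|\le K^{\delta\alpha-\theta}$, then $S$ is strongly feasible with the powers (\ref{E:power}).
\end{theorem}
\begin{proof}
Fix $v\in S$. By (\ref{E:aff}), $a_w(v)=(\mu_w/\mu_v)^\theta M_{vw}$.

Suppose that $w\in S$ lies in another band. Then $|b_v-b_w|\ge2$, so $x_{vw}>K$, and separation gives $M_{vw}\le q^{-\alpha}K^{-\delta\alpha}$. Hence $a_w(v)\le q^{-\alpha}K^{\theta-\delta\alpha}\le q^{-\alpha}/|S|$. All such links together contribute at most $q^{-\alpha}$.

For $w$ in the band of $v$ we have $x_{vw}<K$ and $a_w(v)=(l_w/l_v)^\theta M_{vw}$. This expression and condition (\ref{E:conflict}) are invariant under scaling, so we may assume $l_v=1$. Then $a_w(v)=l_w^{\alpha/2+\theta}/d_{vw}^\alpha$. For an integer $j$, let $S_j$ consist of the links $w\in S\setminus\{v\}$ of this band with $2^j\le l_w<2^{j+1}$. For $w\in S_j$ we have $x_{vw}\ge2^{|j|-1}$, and therefore
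\[
d_{vw}\ge R_j:=q\,2^{j/2+\delta|j|-1}.
\]
Let $p_w$ be an endpoint of $w$ nearest to $\{s_v,r_v\}$. The points $p_w$, $w\in S_j$, are at mutual distances at least $q2^j$, and at distance at least $R_j$ from both $s_v$ and $r_v$. Also $d_{vw}^{-\alpha}\le d(s_v,p_w)^{-\alpha}+d(r_v,p_w)^{-\alpha}$. We apply Lemma~\ref{L:sum} at $s_v$ and at $r_v$, and use $\alpha/2+\theta<\alpha$:
\begin{align*}
a_{S_j}(v)&\le 2^{\alpha}\,2^{j(\alpha/2+\theta)}\cdot 2C_1R_j^{-\alpha}\max\{1,R_j/(q2^j)\}^m\\
&\le 2^{2\alpha+1}C_1\,q^{-\alpha}\cdot 2^{\theta j-\delta\alpha|j|}\max\{1,2^{-j/2+\delta|j|}\}^m .
\end{align*}
The product of the last two factors is $2^{-(\delta\alpha-\theta)j}$ for $j\ge0$, and $2^{-(\theta+\delta(\alpha-m)-m/2)|j|}$ for $j<0$. By (\ref{E:adm}) both decay geometrically in $|j|$.

Summing over $j$ and adding the other bands, we get $a_S(v)\le C_2q^{-\alpha}$, where $C_2$ does not depend on $q$, $K$ or $S$. It remains to choose $q\ge1$ with $q^\alpha\ge2\beta C_2$.\qed
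\end{proof}

From now on $q$ is the constant of Theorem~\ref{T:feasible}.

\section{Splitting $L$ into Separated Subsets}

An independent set need not be separated, but a link conflicts with few of its longer members. The cut-off in (\ref{E:conflict}) forces all but one of these members to be at most $O(K)$ times longer than the link.

\begin{lemma}\label{L:degree}
Let $v\in L$, and let $I\subseteq L$ be an independent set such that every $w\in I$ conflicts with $v$ and has $l_w\ge l_v$. Then $|I|=O(\log\log\min\{K,\Lambda\})$.
\end{lemma}
\begin{proof}
Scale so that $l_v=1$, and put $\varphi(x)=\sqrt x\min\{x,K\}^\delta$. For $x\ge1$ this function is increasing, and $1\le\varphi(x)\le x$. For $w\in I$ let $p_w$ be an endpoint of $w$ nearest to $\{s_v,r_v\}$. Then
\begin{equation}\label{E:near}
d(s_v,p_w)\le 1+q\varphi(l_w)\le2q\varphi(l_w).
\end{equation}
For distinct $u,w\in I$ with $l_u\le l_w$, independence and the triangle inequality give
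$\sqrt{l_ul_w}\le d(p_u,p_w)\le4q\varphi(l_w)$, that is, $l_u\le16q^2\min\{l_w,K\}^{2\delta}$. With the constant $A=(16q^2)^{1/(1-2\delta)}$ this becomes
\begin{equation}\label{E:growth}
l_u/A\le\big(\min\{l_w,K\}/A\big)^{2\delta}.
\end{equation}

Consider first the links $w\in I$ with $l_w\le2A$. Their points $p_w$ are at mutual distances at least $1$ and, by (\ref{E:near}), lie within distance $4qA$ of $s_v$. So there are at most $C(4qA)^m=O(1)$ of them.

Let the remaining links be $w_1,\dots,w_t$, in non-decreasing order of length, and assume $t\ge2$. Put $y_i=\log(l_{w_i}/A)>1$. By (\ref{E:growth}) we have $y_i\le2\delta y_{i+1}$ for $i<t$, and also $y_{t-1}\le\log\min\{K,\Lambda\}$. Hence
\[
(2\delta)^{-(t-2)}\le y_{t-1}\le\log\min\{K,\Lambda\}.
\]
As $2\delta<1$ is a constant, the claim follows.\qed
\end{proof}

\section{Scheduling Using the Mean and the Tilted Mean Power}

Algorithm~\ref{A:schedule} colors the conflicts greedily and then splits each color by the parity of the bands. It is given an upper bound $\nu$ on the number of links. One can always take $\nu=n$.

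\begin{algorithm}\caption{Scheduling an arbitrary set of links.}\label{A:schedule}
\begin{enumerate}
\item Input: the set $L$, a number $\nu\ge n$, and constants $\theta\ge 0,\delta$ satisfying (\ref{E:adm}).
\item Set $K=\nu^{1/(\delta\alpha-\theta)}$ and assign the powers (\ref{E:power}).
\item Scan the links in non-increasing order of length. Give each link the smallest color that is not used by an earlier link conflicting with it.
\item Split each color class into its links of even band and its links of odd band. Output the non-empty parts.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{L:alg}
Suppose that $L$ lies in a fading metric and is a union of $k$ independent sets. Then Algorithm~\ref{A:schedule} makes $O(n^2)$ conflict tests and outputs $O(k\log\log\min\{\nu,\Lambda\})$ slots, all strongly feasible.
\end{lemma}
\begin{proof}
Each output set is $(q,K)$-separated, has bands of one parity, and has at most $\nu=K^{\delta\alpha-\theta}$ links. So it is strongly feasible by Theorem~\ref{T:feasible}.

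By Lemma~\ref{L:degree}, applied within each of the $k$ independent sets, a link conflicts with $O(k\log\log\min\{K,\Lambda\})$ earlier links. The number of colors exceeds the largest such count by at most one, and step~4 at most doubles it. Finally, $K=\nu^{O(1)}$.\qed
\end{proof}

\begin{theorem}\label{T:main}
Consider PC-scheduling in the bidirectional model, in a fading metric.
\begin{enumerate}
\item[(a)] Let $\nu\ge n$. With the tilted mean power given by $\theta=m/2$ and $K=\nu^{4/(\alpha-m)}$, Algorithm~\ref{A:schedule} is an $O(\log\log\min\{\nu,\Lambda\})$-approximation.
\item[(b)] If $\alpha>2m$, then with the mean power and $\nu=n$, Algorithm~\ref{A:schedule} is an $O(\log\log\min\{n,\Lambda\})$-approximation.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{L:indep}, $L$ is a union of $OPT$ independent sets, so Lemma~\ref{L:alg} applies with $k=OPT$. For (a) use the choice (A), for which $\delta\alpha-\theta=(\alpha-m)/4$. For (b) use the choice (B).\qed
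\end{proof}

In part (a) the nodes need only a rough common estimate of $n$ to set their powers. Any $\nu$ with $n\le\nu\le2^{(\log n)^{O(1)}}$ gives the factor $O(\log\log n)$.

The same algorithm serves when the powers are prescribed. For the directed model we use the signal-strengthening theorem of~\cite{hallwat} (Theorem~1 in~\cite{tonoyan}): for fixed powers and $p'>p$, a schedule with all affectances below $1/p$ can be refined to one with all affectances below $1/p'$, with at most $\lceil2p'/p\rceil^2$ times as many slots.

\begin{corollary}\label{C:fixed}
If $\alpha>2m$, then Algorithm~\ref{A:schedule} approximates scheduling with fixed mean power within a factor $O(\log\log\min\{n,\Lambda\})$, in both the bidirectional and the directed model.
\end{corollary}
\begin{proof}
The bidirectional case follows from Theorem~\ref{T:main}(b). In the directed case, refine an optimal mean-power schedule, at the cost of a constant factor, so that all affectances are below $2^{-\alpha}$. If $v,w$ share a refined slot and $l_v\le l_w$, then $d(s_v,r_w)$ and $d(s_w,r_v)$ are at least $2\sqrt{l_vl_w}$. Consequently
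\[
d(s_v,s_w)\ge d(s_w,r_v)-l_v\ge\sqrt{l_vl_w},\qquad d(r_v,r_w)\ge d(s_v,r_w)-l_v\ge\sqrt{l_vl_w}.
\]
So the refined slots are independent, and Lemma~\ref{L:alg} applies with the choice (B) and $\nu=n$. Its output is feasible in the directed model as well.\qed
\end{proof}

\section{How Good Can an Oblivious Power Be?}

We now show that the factor in Theorem~\ref{T:main} is optimal for oblivious powers, that part (b) needs $\alpha>2m$, and that for $\alpha\le2m$ the power in part (a) has to depend on $n$.

\subsection{Arbitrary Functions of the Length}

For a set $U$ of links let $M(U)$ be the symmetric matrix $(M_{vw})_{v,w\in U}$, and let $\|\cdot\|$ be the spectral norm. We use the classical eigenvalue criterion for feasibility.

\begin{lemma}\label{L:norm}
If $\|M(U)\|\le1/(2\beta)$, then $U$ is strongly feasible with some power assignment.
\end{lemma}
\begin{proof}
Assume $|U|\ge2$. The off-diagonal entries of $M(U)$ are positive, so by the Perron--Frobenius theorem it has a positive eigenvector $g$ with eigenvalue $\|M(U)\|$. With $P_v=g_vl_v^{\alpha/2}$, (\ref{E:aff}) gives $a_U(v)=\|M(U)\|$ for every $v$.\qed
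\end{proof}

A set of links on the line is \emph{$B$-small} if it has at most $B$ links, all of length at least $1$, and lies in an interval of length $B$. Let $B\ge2$, let $w$ be a link with $1\le l_w\le B$, and let $z$ be another link. The definition of $M$ gives
\begin{equation}\label{E:place}
B^e\sqrt{l_z}\le d_{zw}\le2B^e\sqrt{l_z}\quad\Longrightarrow\quad B^{-(e+1)\alpha}\le M_{zw}\le B^{-(e-1/2)\alpha}.
\end{equation}

The next construction places many copies of a smaller instance beside one long link, a pattern also used for lower bounds in~\cite{graphs}. We put copies at two different distances, so that they rule out different powers for the long link.

\begin{theorem}\label{T:loglog}
In the bidirectional model, for all large $n$ there is a set of at most $n$ links on the line with $\Lambda\le n$ and $OPT=1$, which needs $\Omega(\log\log n)$ slots under every assignment that gives equal powers to links of equal length.
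\end{theorem}
\begin{proof}
\emph{The construction.} Put $T=61\alpha$, $B_1=12\beta$ and $B_{j+1}=B_j^T$. We build $B_j$-small sets $U_j$. The set $U_1$ is a single link of length $1$, and this link has \emph{level} $1$. Given $U_j$, write
\[
B=B_j,\quad l=B^{60\alpha},\quad D=B^2\sqrt l,\quad D'=B^{11}\sqrt l,\quad H=\lceil B^{17\alpha}\rceil .
\]
The set $U_{j+1}$ consists of
\begin{itemize}
\item a link $z$ of level $j+1$, with endpoints $0$ and $l$;
\item one \emph{near} translate of $U_j$, inside $[-2D,-D]$;
\item $H$ \emph{far} translates of $U_j$, inside $[l+D',l+2D']$, with gaps of at least $B^{21}$ between them.
\end{itemize}
Translated links keep their levels, so links of the same level have the same length. We have $H+1\le B^{18\alpha}$. The far translates fit, since $H(B+B^{21})\le B^{18\alpha+22}\le B^{30\alpha+11}=D'$. The translates contain at most $(H+1)B\le B^{19\alpha}$ links in total, and $U_{j+1}$ lies in an interval of length $2D+l+2D'\le5l\le B^T$. Hence $U_{j+1}$ is $B_{j+1}$-small.

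\emph{One slot suffices.} We split $M(U_{j+1})$ into three symmetric matrices.

The entries inside the translates form a block-diagonal matrix of norm $\|M(U_j)\|$.

The entries between different translates are at most $(B/B^{21})^\alpha=B^{-20\alpha}$. So this part has row sums, and hence norm, at most $B^{-\alpha}\le1/B$.

The row and the column of $z$ form a matrix of norm $(\sum_wM_{zw}^2)^{1/2}$. By (\ref{E:place}) with $e=2$, the near translate contributes at most $B\cdot B^{-3\alpha}\le B^{-2}$ to the sum. By (\ref{E:place}) with $e=11$, the far translates contribute at most $B^{19\alpha}B^{-21\alpha}\le B^{-2}$.

Thus $\|M(U_{j+1})\|\le\|M(U_j)\|+3/B_j$, and $\|M(U_k)\|\le6/B_1=1/(2\beta)$ for every $k$. By Lemma~\ref{L:norm}, $U_k$ is strongly feasible with suitable powers.

\emph{Oblivious powers need $(k+1)/2$ slots for $U_k$.} Suppose that every link $w$ of level $i$ has power $g_il_w^{\alpha/2}$, where $g_1,\dots,g_k>0$ are arbitrary. We construct sets $J_1\subseteq J_2\subseteq\dots\subseteq J_k$, with $J_j\subseteq\{1,\dots,j\}$, such that the set $W_j$ of links of $U_j$ with levels in $J_j$ needs at least $|J_j|$ slots. Start with $J_1=\{1\}$.

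Given $J_j$, let $B=B_j$ and let $z$ be the link of level $j+1$ in $U_{j+1}$. For $i\in J_j$ define $t_i$ by $g_{j+1}/g_i=B^{\alpha t_i}$. For a link $w$ of level $i$ we have
\[
a_z(w)=B^{\alpha t_i}M_{zw},\qquad a_w(z)=B^{-\alpha t_i}M_{zw}.
\]

\emph{Case 1: $|t_i|>3$ for all $i\in J_j$.} Every link $w$ in the near translate of $W_j$ has $M_{zw}\ge B^{-3\alpha}$ by (\ref{E:place}). So one of $a_z(w)$, $a_w(z)$ exceeds $1$, and $z$ shares a slot with none of these links. We may take $J_{j+1}=J_j\cup\{j+1\}$.

\emph{Case 2: $t_i\notin(4,12]$ for all $i\in J_j$.} Suppose that $z$ and the far translates of $W_j$ are scheduled in $|J_j|$ slots. Each translate must use all these slots, so the slot of $z$ contains a link from each of the $H$ translates. Such a link $w$, of level $i$, has $M_{zw}\ge B^{-12\alpha}$ by (\ref{E:place}). From $a_z(w)\le1$ we get $t_i\le12$, hence $t_i\le4$, hence $a_w(z)\ge B^{-16\alpha}$. The affectance of $z$ is then at least $HB^{-16\alpha}>1$, a contradiction. Again we may take $J_{j+1}=J_j\cup\{j+1\}$.

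\emph{Case 3: neither of the above holds.} We take $J_{j+1}=J_j$, which is valid because $U_{j+1}$ contains a translate of $U_j$. In this case there are $i,i'\in J_j$ with $|t_i|\le3$ and $4<t_{i'}\le12$. They satisfy
\begin{equation}\label{E:edge}
\alpha\log B_j<|\log g_i-\log g_{i'}|\le15\alpha\log B_j .
\end{equation}
We join one such pair $i,i'$ by an edge with label $j$.

At the end we have a multigraph on $J_k$ with $k-|J_k|$ edges, whose labels are distinct. Suppose that it has a cycle, possibly formed by two parallel edges. Let $j$ be the largest label on the cycle, and let $i,i'$ be the ends of that edge. Applying the upper bound in (\ref{E:edge}) along the rest of the cycle gives
\[
|\log g_i-\log g_{i'}|\le15\alpha\sum_{h<j}\log B_h\le\frac{15}{T-1}\,\alpha\log B_j<\alpha\log B_j ,
\]
which contradicts the lower bound in (\ref{E:edge}). So the multigraph is a forest, and $k-|J_k|\le|J_k|-1$. Therefore $U_k$ needs at least $|J_k|\ge(k+1)/2$ slots.

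Finally, take the largest $k$ with $B_k\le n$. Since $\log B_k=T^{k-1}\log B_1$, we have $k=\Theta(\log\log n)$.\qed
\end{proof}

The theorem holds even if the function of the length is chosen after seeing the instance.

\subsection{The Mean Power When $\alpha\le2m$}

The threshold $\alpha=2m$, and the failure of the $O(\log\log\Lambda)$ bound for the mean power on the other side of it, go back to~\cite{price}. We need a lower bound of the exact order $\log n$ that also covers bounded perturbations of the mean power, and we prove it directly.

\begin{theorem}\label{T:log}
Let $m$ be a positive integer and $m<\alpha\le2m$. For all large $n$ there is a set $L$ of at most $n$ links in $\mathbb{R}^m$, with lengths in $[1,n]$ and $OPT=1$, that has the following property. If $P_v=g_vl_v^{\alpha/2}$ and $g_v/g_w\le\kappa$ for all $v,w\in L$, then $L$ needs $\Omega(\kappa^{-1}\log n)$ slots. This holds in both models.
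\end{theorem}
\begin{proof}
Take $\theta,\delta$ from the choice (A), with the corresponding $q$, and put $\sigma=1/2+\delta<1$. Fix a constant $\varepsilon\in(0,1]$ such that
\begin{equation}\label{E:eps}
2(4q\varepsilon)^m\sum_{t\ge0}2^{-(1-\sigma)mt}\le1/2 .
\end{equation}
Let $k=\lfloor(\log n)/m\rfloor-1$. Consider the half-open dyadic subcubes of $[0,1)^m$ of levels $j=0,\dots,k$, where level $j$ means side $2^{-j}$. There are at most $n$ of them. We write $|Q|$ for the volume of $Q$. With a cube $Q$ of level $j$ we associate a link, also called $Q$. Its endpoint $s_Q$ is uniformly random in $Q$, independently for all cubes, and $r_Q=s_Q+(\varepsilon2^{-j},0,\dots,0)$.

Call a cube $Q$ of level $j$ \emph{bad} if some cube $Q'\ne Q$ of a level $i\le j$ satisfies
\[
d_{QQ'}\le\rho_{ij}:=q\varepsilon2^{-j}2^{\sigma(j-i)}=q\sqrt{l_Ql_{Q'}}\;x_{QQ'}^{\delta}.
\]
In that event $s_Q$ lies within distance $2\rho_{ij}$ of an endpoint of $Q'$. The set $Z$ of such points has volume at most $2(4\rho_{ij})^m$. Conditioned on the link $Q'$, we have $|Q|\Pr[s_Q\in Z]=|Q\cap Z|$ for every $Q\neq Q'$. So the expected total volume of the level-$j$ cubes made bad by $Q'$ is at most $2(4\rho_{ij})^m$. There are $2^{im}$ cubes of level $i$, and
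\[
2^{im}\cdot2(4\rho_{ij})^m=2(4q\varepsilon)^m2^{-(1-\sigma)m(j-i)} .
\]
By (\ref{E:eps}), the bad cubes of each level have expected total volume at most $1/2$. Fix an outcome in which the set $L$ of cubes that are not bad satisfies
\begin{equation}\label{E:volume}
\sum_{Q\in L}|Q|\ge(k+1)/2 .
\end{equation}

The set $L$ is $(q,K)$-separated for every $K$. After scaling by $2^k/\varepsilon$ its lengths lie in $[1,2^k]\subseteq[1,n]$, and this scaled set is our instance. For large enough $K$ it lies in one band and has at most $K^{\delta\alpha-\theta}$ links. By Theorem~\ref{T:feasible} it is strongly feasible with the powers (\ref{E:power}), so $OPT=1$.

Now let $S\subseteq L$ be feasible with the powers in the statement. It suffices to treat the directed model. For given numbers $g_v$ the affectances are invariant under scaling, so we compute in the unit cube. If $Q\subsetneq Q'$ belong to $S$ and have levels $j>i$, then $d(s_Q,r_{Q'})\le(\sqrt m+1)2^{-i}$. Put $\gamma=(\varepsilon/(\sqrt m+1))^\alpha$. The affectance of $Q'$ by $Q$ is at least
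\[
\frac1\kappa\left(\frac{\varepsilon2^{-(i+j)/2}}{(\sqrt m+1)2^{-i}}\right)^{\alpha}=\frac\gamma\kappa\,2^{-(j-i)\alpha/2}\ge\frac\gamma\kappa\,2^{-(j-i)m}=\frac\gamma\kappa\cdot\frac{|Q|}{|Q'|},
\]
where we used $\alpha\le2m$. Hence the cubes of $S$ strictly inside $Q'$ have total volume at most $(\kappa/\gamma)|Q'|$. The inclusion-maximal cubes of $S$ are disjoint, so $\sum_{Q\in S}|Q|\le1+\kappa/\gamma$. By (\ref{E:volume}), at least $(k+1)/(2+2\kappa/\gamma)$ slots are needed.\qed
\end{proof}

\subsection{Functions That Do Not Depend on $n$}

Fix $f:[1,\infty)\to(0,\infty)$, let $P_v=f(l_v)$, and put $g(l)=f(l)/l^{\alpha/2}$. If $f$ is not within constant factors of the mean power, then it can be as bad as possible. The proof adds one link at a time, like the lower bound for the directed model in~\cite{oblivious}.

\begin{lemma}\label{L:rigid}
Suppose that $|\log g|$ is unbounded on $[1,\infty)$. Then, in the bidirectional model, for every $n$ there is a set of $n$ links on the line, of lengths at least $1$, that has $OPT=1$ and needs $n$ slots under $f$.
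\end{lemma}
\begin{proof}
Start with one link of length $1$, and repeat the following step $n-1$ times. Given the current set $W$, choose $B\ge2\beta n$ such that $W$ is $B$-small. Choose $l\ge1$ with $|\log g(l)-\log g(l_w)|>3\alpha\log B$ for all $w\in W$. Translate $W$ into $[-2D,-D]$, where $D=B^2\sqrt l$, and add the link $z$ with endpoints $0$ and $l$.

By (\ref{E:place}), $B^{-3\alpha}\le M_{zw}\le B^{-3\alpha/2}$ for all $w\in W$. The lower bound shows that under $f$ one of $a_z(w),a_w(z)$ exceeds $1$. The upper bound shows that the step increases the norm of $M$ by at most $(B\cdot B^{-3\alpha})^{1/2}\le1/(2\beta n)$. So no two links of the final set can share a slot under $f$, while by Lemma~\ref{L:norm} the set is strongly feasible with suitable powers.\qed
\end{proof}

\begin{theorem}\label{T:fixed}
Consider the bidirectional model in $\mathbb{R}^m$ with $m<\alpha\le2m$. For every fixed function $f$ and all large $n$ there is a set of at most $n$ links with $OPT=1$ that needs $\Omega(\log n)$ slots under $f$. The hidden constant depends on $f$.
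\end{theorem}
\begin{proof}
If $|\log g|$ is unbounded on $[1,\infty)$, apply Lemma~\ref{L:rigid}. Otherwise apply Theorem~\ref{T:log} with $\kappa=\sup g/\inf g$.\qed
\end{proof}

\section{Accounting for the Noise}\label{S:noise}

Let $N>0$. Following~\cite{tonoyan}, we assume that the powers used satisfy
\begin{equation}\label{E:noise}
P_v/l_v^\alpha\ge2\beta N\qquad\mbox{for all }v\in L.
\end{equation}
In PC-scheduling this is arranged by taking the common factor $c$ in (\ref{E:power}) large enough, which changes no affectance. In Corollary~\ref{C:fixed} it is an assumption on the given powers.

\begin{theorem}
Under (\ref{E:noise}), Theorem~\ref{T:main} and Corollary~\ref{C:fixed} hold with noise $N>0$. Theorems~\ref{T:loglog}, \ref{T:log} and~\ref{T:fixed} hold with any noise.
\end{theorem}
\begin{proof}
In a strongly feasible set whose powers satisfy (\ref{E:noise}), the interference and the noise at a link $v$ are each at most $P_v/(2\beta l_v^\alpha)$, so (\ref{E:sinr}) holds. Conversely, a set that is feasible with noise is feasible without it.

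For the upper bounds, this means that the slots of Algorithm~\ref{A:schedule} remain feasible, while the optimum does not decrease. Each lower-bound instance is strongly feasible with some powers, and scaling these powers up to satisfy (\ref{E:noise}) shows that $OPT=1$ still holds. The number of slots needed with the restricted powers does not decrease.\qed
\end{proof}

\end{document}
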